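# Sketch-and-Project on the Rocks: Condition-Number-Free Convergence Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketch-and-project solvers for kernel ridge regression converge at a rate that ignores the large eigenvalues of the kernel matrix, once the blocksize exceeds the effective dimension. Existing extensions to non-quadratic objectives depend on constants that measure how much the Hessian varies. We show that no such dependence is needed. For every closed convex function, minimizing over a Gaussian subspace of dimension $d+O(\sqrt d+1)$ does as well as an exact proximal step, with any fixed probability. Here $d$ is the largest effective dimension of the Hessian, defined through the proximal map when the function is not smooth. The threshold $d$ is optimal. The same comparison holds in expectation for coordinate blocks sampled by ridge leverage scores, with logarithmic oversampling. As a result, the rates known for linear systems, with and without acceleration, extend to functions whose leading curvatures are infinite and whose leading directions rotate. In particular, the condition-number-free rate for kernel ridge regression extends to every smooth convex loss.

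## 1. Introduction

Kernel ridge regression (KRR) on $n$ points amounts to minimizing a quadratic $f$ with Hessian $A=K+\lambda I$. Sketch-and-project (SAP) does this by drawing a random subspace $V$, such as the span of a block of coordinates, and setting

$$x_{t+1}\in\operatorname*{argmin}_{x\in x_t+V} f(x). \tag{1}$$

Rathore et al. (2024) build their solver ASkotch on an approximate version of this step. Their analysis rests on one inequality. Let $\Pi$ be the orthogonal projector onto $A^{1/2}V$, and let $d^\tau(A)=\operatorname{Tr}A(A+\tau I)^{-1}$ be the effective dimension. If on the order of $d^\tau(A)\log^3 n$ coordinates are sampled by approximate ridge leverage scores (ARLS), then

$$\mathbb E[\Pi]\succeq \tfrac12 A(A+\tau I)^{-1}. \tag{2}$$

Thus an eigenvalue above $\tau$ adds a few coordinates to the block, and its size does not affect the rate.

Step (1) makes sense for any convex function, including classification losses, maxima of losses, and objectives with constraints. The known proofs of (2) do not extend to these. They compare the sample with one fixed matrix, whereas the Hessians met during a non-quadratic minimization depend on the sample. Previous work therefore limits how much the Hessian can vary (Table 1). The resulting constants can be as large as the condition number, and they are infinite at a kink.

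We start from a different reading of (2). It says that one SAP step achieves half the decrease $f(x)-f_\tau(x)$ promised by a proximal step, where

$$f_\tau(x)=\min_u\Big\{f(u)+\frac\tau2\|u-x\|^2\Big\}.$$

This statement mentions no matrix, and we prove it for all closed convex functions. The sketch only has to be large enough for each Hessian separately.

| Analysis | Objectives | Additional quantity in the rate |
|---|---|---|
| Dereziński and Yang (2024); Rathore et al. (2024) | quadratic | none |
| Mutný et al. (2020); Rodomanov and Kropotov (2020) | Hessians below a fixed $M$ | curvature of $f$ relative to $M$ |
| Gower et al. (2019) | twice differentiable | relative smoothness and convexity |
| Doikov et al. (2024) | three times differentiable | quasi-self-concordance constant |
| **This paper** | **closed convex** | **none** |

*Table 1: Linear rates that discount the leading eigenvalues, and what they depend on besides the tail of the spectrum and strong convexity.*

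### 1.1 Contributions

1. We extend ridge leverage scores and the effective dimension to closed convex functions. We prove the nonlinear form of (2) for ARLS sampling, with $O(\log n)$ oversampling (Theorem 5).
2. For Gaussian sketches, we show that the required sketch size equals the effective dimension up to lower-order terms (Theorem 6 and Proposition 7).
3. We obtain the iteration complexities $O(\frac nk\bar\kappa_k\log\frac1\epsilon)$ and $\tilde O(\frac nk\sqrt{\bar\kappa_k}\log\frac1\epsilon)$ of the quadratic theory, with no bound on the top $k$ eigenvalues or on the variation of the Hessian (Corollary 13). Here $\bar\kappa_k$ is the averaged condition number of the remaining eigenvalues. Nonsmooth, nonseparable objectives are covered too.
4. We show that ARLS sampling gives the rate $1-k/(6n)$, for $k\ge d^\lambda(K)$, for every kernel machine with a smooth convex loss (Corollary 14).

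Our bounds count subspace minimizations. The cost of each one depends on the objective.

### 1.2 Our Techniques

**Technical Contribution 1:** *A nonlinear golfing scheme.* We sample the proximal step coordinate by coordinate and repair the resulting error with another proximal step. We then sample that repair on a fresh batch of coordinates, and repeat. The repairs shrink geometrically. The argument uses only second moments, so it needs neither matrix concentration nor a union bound over Hessians.

**Technical Contribution 2:** *From near the subspace to on it.* Golfing produces a good point near $x+V$. This is not enough, since $f$ may be infinite at the closest point of $x+V$. We run the scheme from $2n$ nearby starting points and find a convex combination of the outputs that lies exactly in $x+V$. This removes all dependence on the largest curvature, even inside logarithms.

**Technical Contribution 3:** *Effective dimension bounds Gaussian width.* We show that the normals separating $x$ from $\{f\le f_\tau(x)\}$ have Gaussian width at most $\sqrt d+11$. This gives the sharp threshold.

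### 1.3 Roadmap

Section 2 states the algorithms and Section 3 discusses earlier work. Section 4 defines the quantities we use. Section 5 proves the one-step bounds, and Section 6 turns them into convergence rates. Section 7 treats kernel machines. Appendix A contains the deferred proofs.

### 1.4 Notation

Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, and $\tau>0$. When a minimizer exists we call it $x_\star$ and write $f_\star=f(x_\star)$. The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The vector $g\in\mathbb R^n$ is standard Gaussian. Eigenvalues $\lambda_j(\cdot)$ are in decreasing order. The ridge leverage scores of a positive semidefinite matrix $M$ are $\ell_i^\tau(M)=[M(M+\tau I)^{-1}]_{ii}$. The notation $\tilde O$ hides logarithmic factors.

## 2. Algorithms

**Algorithm 1 (SAP).** Given $x_0\in\operatorname{dom}f$, repeat step (1) with an independent subspace $V$ at each iteration.

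**Algorithm 2 (Accelerated SAP).** The inputs are $x_0\in\operatorname{dom}f$, a strong convexity constant $\mu$, a damping $\rho>0$ and an integer $m$. Set $\theta=\sqrt{\mu/(\mu+\rho)}$ and $v_0=x_0$. For $t=0,1,\dots$:

1. Set $y_t=(x_t+\theta v_t)/(1+\theta)$.
2. Obtain $x_{t+1}$ by $m$ steps of Algorithm 1 on $f+\frac\rho2\|\cdot-y_t\|^2$, starting at $x_t$.
3. Set $v_{t+1}=x_t+(x_{t+1}-x_t)/\theta$.

We mainly use two distributions for $V$. In *coordinate sampling*, each index $i$ enters a block $\mathcal B$ independently with probability $p_i$, and $V=\operatorname{span}\{e_i:i\in\mathcal B\}$. In *Gaussian sketching*, $V$ is the row space of a standard Gaussian matrix $G\in\mathbb R^{b\times n}$.

## 3. Related Work

### 3.1 Linear Systems

SAP was introduced by Gower and Richtárik (2015). Spectrum-dependent rates are known for determinantal sampling (Mutný et al., 2020; Rodomanov and Kropotov, 2020), Gaussian sketches (Dereziński and Rebrova, 2024), Hadamard preprocessing (Dereziński and Yang, 2024) and ARLS sampling (Rathore et al., 2024). Dereziński and Sidford (2025) solve dense systems with $k$ large eigenvalues in time $\tilde O(n^2+k^\omega)$. We do not improve running times for linear systems.

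### 3.2 Non-Quadratic Objectives

Besides the works in Table 1, Hanzely et al. (2020) analyze subspace Newton steps and Liu et al. (2023) exploit Hessian eigenvalue decay. Both assume a Lipschitz Hessian for non-quadratic objectives. Lacotte and Pilanci (2022) study random subspaces for ridge-regularized losses composed with a fixed data matrix.

Coordinate descent can stall at a nonseparable kink. For this reason its theory usually assumes that the nonsmooth part is separable (Tseng, 2001) or is a linear constraint (Necoara et al., 2017). Zhang and Sra (2025) obtain global linear rates for piecewise smooth functions by a different method, a bundle method with full subgradients.

### 3.3 Sources of Our Tools

Correcting an error with fresh samples is the golfing scheme of Gross (2011), which was designed for linear operators. The Gaussian argument uses the escape theorem of Gordon (1988). Larsen et al. (2022) applied that theorem to training in random subspaces and estimated the relevant width for quadratic losses. Expected Moreau envelopes appear in the asymptotic theory of M-estimators (Thrampoulidis et al., 2018). Measuring dimension by a divergence goes back to Stein (1981). Algorithm 2 is the accelerated inexact proximal point method (Güler, 1992; Lin et al., 2015).

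## 4. Key Quantities in the Analysis

### 4.1 Ridge Leverage Scores of a Convex Function

Let $P(y)$ be the minimizer defining $f_\tau(y)$, and let $R(y)=y-P(y)$. We use the following standard facts (Bauschke and Combettes, 2017). The function $f_\tau$ is finite and convex, with gradient $\tau R$. Both $P$ and $R$ are $1$-Lipschitz, and $\tau R(y)\in\partial f(P(y))$. Moreover,

$$f(P(y))=f_\tau(y)-\tfrac\tau2\|R(y)\|^2, \tag{3}$$

$$\tfrac\tau2\|R(y')-R(y)\|^2\le f_\tau(y')-f_\tau(y)-\tau\langle R(y),y'-y\rangle. \tag{4}$$

The Jacobian $DR$ exists almost everywhere and satisfies $0\preceq DR\preceq I$.

**Definition 1.** The *ridge leverage scores* and the *effective dimension* of $f$ are

$$\ell_i^\tau(f)=\operatorname*{ess\,sup}_y\,[DR(y)]_{ii},\qquad d^\tau(f)=\operatorname*{ess\,sup}_y\,\operatorname{Tr}DR(y).$$

We have $d^\tau(f)\le\sum_i\ell_i^\tau(f)$, with equality for quadratics. Our upper bounds use these quantities only through the next lemma.

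**Lemma 2.** Let $\xi$ have independent, bounded, mean-zero coordinates. For all $y$ and all $\alpha>0$,

$$\mathbb E f_\tau(y+\xi)\le f_\tau(y)+\frac\tau2\sum_i\ell_i^\tau(f)\,\mathbb E\xi_i^2, \tag{5}$$

$$\mathbb E f_\tau(y+\alpha g)\le f_\tau(y)+\frac\tau2\,\alpha^2d^\tau(f). \tag{6}$$

*Proof.* Convolve $f_\tau$ with a symmetric smooth bump to obtain $\psi$. Then $\partial_i^2\psi\le\tau\ell_i^\tau(f)$ and $\Delta\psi\le\tau d^\tau(f)$ everywhere. For $\psi$, inequality (5) follows by adding the coordinates of $\xi$ one at a time and applying Taylor's theorem. Inequality (6) follows from $\frac{d}{ds}\mathbb E\psi(y+\sqrt s\,g)=\frac12\mathbb E\Delta\psi(y+\sqrt s\,g)$. As the bump shrinks, $\psi\to f_\tau$ uniformly, because $\nabla f_\tau$ is Lipschitz. ∎

The following proposition shows how to bound these quantities. Its proof is in Appendix A.1.

**Proposition 3.**

(a) If $f\in C^2$, then $\ell_i^\tau(f)=\sup_x\ell_i^\tau(\nabla^2f(x))$ and $d^\tau(f)=\sup_xd^\tau(\nabla^2f(x))$.

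(b) If $f$ is finite and $\frac12x^TMx-f(x)$ is convex, then $\ell_i^\tau(f)\le\ell_i^\tau(M)$.

(c) Let $f(x)=c(x)+h(Ux)$, where $c$ is convex with $L$-Lipschitz gradient, $U$ has $k$ orthonormal rows, and $h$ is any proper closed convex function. Then $\ell_i^\tau(f)\le\|Ue_i\|^2+L/\tau$.

(d) Let $f=\max\{c_0,\dots,c_k\}$, where $c_j\in C^2$ and $0\preceq\nabla^2c_j\preceq LI$. Then $d^\tau(f)\le k+nL/\tau$.

(e) Let $F=f+\frac\rho2\|\cdot-y\|^2$ with $0<\rho<\tau$. Then $\ell_i^{\tau-\rho}(F)\le\ell_i^\tau(f)+\rho/\tau$ and $d^{\tau-\rho}(F)\le d^\tau(f)+n\rho/\tau$.

A small effective dimension does not mean that the large curvature lies in a fixed subspace. For example, $\max\{\frac12\|x\|^2,\|x\|^2-1\}$ has effective dimension at most $1+2n/\tau$. Its kink is a sphere, whose normal takes every direction.

### 4.2 One-Step Analysis

**Definition 4.** A random subspace $V$ is *$(\tau,\delta)$-proximal* for $f$ if, for all $x\in\operatorname{dom}f$,

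$$\mathbb E\Big[f(x)-\inf_{x+V}f\Big]\ \ge\ (1-\delta)\big(f(x)-f_\tau(x)\big). \tag{7}$$

Suppose $f$ is quadratic with Hessian $A\succ0$, and put $e=A^{1/2}(x-x_\star)$. The two sides of (7) are then $\frac12e^T\mathbb E[\Pi]e$ and $\frac{1-\delta}2e^TA(A+\tau I)^{-1}e$. So (2) is the quadratic case of (7) with $\delta=1/2$.

## 5. First-Moment Analysis of Subspace Minimization

We now state our main results. In all of them, $\delta\in(0,1)$.

**Theorem 5 (ARLS sampling).** Let $J=13+\lceil\log_9(n^5/\delta)\rceil$. Coordinate sampling with

$$p_i\ge\min\big\{1,\ J\,(9\ell_i^\tau(f)+1/n)\big\}$$

is $(\tau,\delta)$-proximal for $f$.

The expected blocksize can therefore be $O\big((1+\sum_i\ell_i^\tau(f))\log(n/\delta)\big)$. Overestimates of the scores suffice, so the theorem also covers uniform sampling.

**Theorem 6 (Gaussian sketching).** Let $V$ be a Gaussian sketch of size

$$b\ge\Big(\sqrt{d^\tau(f)}+12+\sqrt{2\log(1/\delta)}\Big)^2.$$

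Then for every $x\in\mathbb R^n$, with probability at least $1-\delta$,

$$\inf_{x+V}f\le f_\tau(x).$$

In particular, $V$ is $(\tau,\delta)$-proximal for $f$.

Adding a linear term to $f$, which corresponds to changing the right-hand side of a linear system, does not change $d^\tau(f)$. So Theorem 6 holds for all linear terms with the same $b$. No distribution achieves this with a substantially smaller sketch (Appendix A.2).

**Proposition 7 (Optimality).** Let $f\in C^2$ be strongly convex. If a random subspace $V$ is $(\tau,\delta)$-proximal for $f-\langle z,\cdot\rangle$ for every $z$, then $\mathbb E\dim V\ge(1-\delta)\,d^\tau(f)$.

Appendix A.2 also shows that Theorem 5 needs logarithmic oversampling.

### 5.1 Admissible Sketches

We derive Theorem 5 from a statement about general unbiased sketches.

**Definition 8.** Let $\sigma\ge1$. A random $n\times n$ matrix $S$ taking finitely many values is *$\sigma$-admissible* if $\mathbb ES=I$ and, for all $y,r\in\mathbb R^n$,

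$$\mathbb E\|Sr-r\|^2\le\sigma^2\|r\|^2,\qquad \mathbb Ef_\tau(y+Sr-r)\le f_\tau(y)+\frac{\tau}{18}\|r\|^2.$$

**Theorem 9.** Let $S_1,\dots,S_J$ be independent and $\sigma$-admissible, with $J\ge13+\log_9(\sigma^4n^3/\delta)$. Then $V=\sum_j\operatorname{range}(S_j)$ is $(\tau,\delta)$-proximal for $f$.

Dividing $f$ by $\tau$ reduces these theorems to the case $\tau=1$, with the same maps $P$ and $R$. In the remaining proofs of this section we take $\tau=1$ and write $\varphi=f_1$.

### 5.2 Nonlinear Golfing

**Lemma 10.** In the setting of Theorem 9, fix $x\in\mathbb R^n$ and let $a=\|R(x)\|$. There are random vectors $y$ and $r$, determined by $S_1,\dots,S_J$, such that

1. $P(y)\in x+r+V$;
2. $\mathbb E\|r\|^2\le9^{-J}a^2$;
3. $\mathbb E\|y-x\|^2\le\frac98\sigma^2a^2$;
4. $\mathbb Ef(P(y))\le\varphi(x)-a^2/16$.

*Proof.* Set $y_0=x$ and $z_{-1}=0$, and define

$$z_j=R(y_j),\qquad r_j=z_{j-1}-z_j,\qquad y_{j+1}=y_j+(S_{j+1}-I)r_j.$$

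We take $y=y_J$ and $r=r_J$. Since $\sum_{j<J}r_j=-z_{J-1}$,

$$P(y_J)=y_J-z_J=x+\sum_{j<J}S_{j+1}r_j+r_J.$$

This proves the first claim.

Condition on $S_1,\dots,S_j$, which fixes $y_j$ and $r_j$, and write $\mathbb E_j$ for the conditional expectation. The increment $y_{j+1}-y_j$ has conditional mean zero. Hence (4) and admissibility give

$$\tfrac12\mathbb E_j\|r_{j+1}\|^2\ \le\ \mathbb E_j\varphi(y_{j+1})-\varphi(y_j)\ \le\ \tfrac1{18}\|r_j\|^2. \tag{8}$$

As $\|r_0\|=a$, we get $\mathbb E\|r_j\|^2\le9^{-j}a^2$, which is the second claim. The sequence $y_j$ is a martingale, so $\mathbb E\|y_J-x\|^2\le\sigma^2\sum_{j\ge0}9^{-j}a^2$. This is the third claim.

Summing the right inequality in (8) gives $\mathbb E\varphi(y_J)\le\varphi(x)+a^2/16$. Also $z_J=z_0-\sum_{j=1}^Jr_j$, so

$$\|z_J\|_{L^2}\ge a-\sum_{j\ge1}3^{-j}a=a/2.$$

By (3), $\mathbb Ef(P(y_J))\le\varphi(x)+a^2/16-a^2/8$. ∎

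### 5.3 Proof of Theorem 9

Fix $x\in\operatorname{dom}f$ and let $a=\|R(x)\|$. If $a=0$, then $f(x)=\varphi(x)$ and (7) is trivial. Assume $a>0$, and set

$$\gamma=\frac a{10},\qquad\beta=\frac1{200\sigma},\qquad\eta=\frac{\beta\gamma}{2n}=\frac a{4000\,\sigma n}.$$

**Step 1: Perturbed copies.** For each $e\in\{\pm e_1,\dots,\pm e_n\}$, apply Lemma 10 at $x+\gamma e$, using the same matrices $S_j$ each time. Call the outputs $y^e$ and $r^e$. Since $R$ is $1$-Lipschitz, $0.9a\le\|R(x+\gamma e)\|\le1.1a$. Define

$$Y^e=f(P(y^e))-\varphi(x),\qquad \bar Y=\frac1{2n}\sum_eY^e,\qquad N=\frac1{2n}\sum_e\max\{-Y^e,0\}.$$

The average of $\varphi(x+\gamma e)$ over $e$ is at most $\varphi(x)+\gamma^2/2$. So the fourth claim of Lemma 10 gives

$$\mathbb E\bar Y\le\frac{a^2}{200}-\frac{0.81a^2}{16}\le-\frac{a^2}{25}. \tag{9}$$

The subgradient inequality at $P(x)$, together with (3), gives

$$Y^e\ge-\tfrac12a^2+\langle R(x),P(y^e)-P(x)\rangle\ge-\tfrac12a^2-a\|y^e-x\|.$$

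By the third claim, $\|y^e-x\|_{L^2}\le0.1a+1.1\sqrt{9/8}\,\sigma a\le1.3\sigma a$. Therefore

$$\|N\|_{L^2}\le2\sigma a^2. \tag{10}$$

Let $\mathcal E$ be the event that $\|r^e\|\le\eta$ for all $e$. The second claim, Markov's inequality and the choice of $J$ give

$$\Pr(\mathcal E^c)\le2n\cdot9^{-J}\frac{1.21a^2}{\eta^2}\le4\cdot10^7\sigma^2n^3\,9^{-J}\le\frac{\delta}{10^4\sigma^2}. \tag{11}$$

**Step 2: A convex combination in $x+V$.** Work on $\mathcal E$. Let $W$ be the matrix with columns $(r^{e_i}-r^{-e_i})/2$, and let $\bar r$ be the average of the $r^e$. Then $\|W\|\le\sqrt n\,\eta\le\gamma/2$ and $\|\bar r\|\le\eta$. Hence

$$s=-n(\gamma I+W)^{-1}\bar r$$

is well defined and satisfies $\|s\|\le2n\eta/\gamma=\beta$.

The weights $t_{\pm e_i}=(1\pm s_i)/(2n)$ are nonnegative and sum to one. They satisfy

$$\sum_et_e(\gamma e+r^e)=\bar r+\tfrac1n(\gamma I+W)s=0.$$

By the first claim of Lemma 10, the point $\sum_et_eP(y^e)$ lies in $x+V$. Convexity of $f$ now gives

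$$\inf_{x+V}f-\varphi(x)\le\sum_et_eY^e\le\bar Y+\frac\beta{2n}\sum_e|Y^e|=(1+\beta)\bar Y+2\beta N. \tag{12}$$

**Step 3: Expectations.** Since $\bar Y\ge-N$, the bounds (9)–(11) and Cauchy–Schwarz give

$$\mathbb E[\bar Y\mathbf 1_{\mathcal E}]\le\mathbb E\bar Y+\|N\|_{L^2}\sqrt{\Pr(\mathcal E^c)}\le-\frac{a^2}{50}.$$

Also $2\beta\,\mathbb EN\le a^2/50$. So (12) implies $\mathbb E[(\inf_{x+V}f-\varphi(x))\mathbf 1_{\mathcal E}]\le0$. The decrease $f(x)-\inf_{x+V}f$ is never negative, so

$$\mathbb E\Big[f(x)-\inf_{x+V}f\Big]\ge\mathbb E\Big[\big(f(x)-\inf_{x+V}f\big)\mathbf 1_{\mathcal E}\Big]\ge\Pr(\mathcal E)\,\big(f(x)-\varphi(x)\big).$$

By (11), $\Pr(\mathcal E)\ge1-\delta$. ∎

### 5.4 Proof of Theorem 5

Let $q_i=\min\{1,9\ell_i^\tau(f)+1/n\}$. Let $S$ be diagonal with independent entries, where $S_{ii}=1/q_i$ with probability $q_i$ and $S_{ii}=0$ otherwise. The coordinates of $Sr-r$ are independent and mean zero, with variances $r_i^2(1-q_i)/q_i$. We have

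$$\frac{1-q_i}{q_i}\le n,\qquad\ell_i^\tau(f)\,\frac{1-q_i}{q_i}\le\frac19.$$

By (5), $S$ is $\sqrt n$-admissible, so Theorem 9 applies to $J$ independent copies.

The union of their supports contains each $i$ independently, with probability $1-(1-q_i)^J\le p_i$. We can therefore couple this union to be a subset of $\mathcal B$. Enlarging the subspace can only lower the infimum. ∎

Theorem 9 also gives a fast sketch that needs no leverage scores (Appendix A.3).

**Corollary 11 (Hadamard sketching).** Let $n\ge2$ be a power of two. Stack $O(\log(n/\delta))$ independent subsampled randomized Hadamard transforms, each with $O((1+d^\tau(f))\log^2n)$ rows. For suitable absolute constants, their row space is $(\tau,\delta)$-proximal for $f$.

### 5.5 Proof of Theorem 6

We use two Gaussian facts. The first is the Poincaré inequality $\operatorname{Var}\psi(g)\le\mathbb E\|\nabla\psi(g)\|^2$. The second is the inequality of Gordon (1988), combined with Gaussian concentration. For a nonempty closed set $T$ of unit vectors and $t>0$, it gives

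$$\Pr\Big(\min_{z\in T}\|Gz\|\le\sqrt b-1-\mathbb E\max_{z\in T}\langle g,z\rangle-t\Big)\le e^{-t^2/2}. \tag{13}$$

Write $d=d^\tau(f)$. If $R(x)=0$, then $f(x)=\varphi(x)$ and we are done, so assume $R(x)\ne0$. The convex set $Q=\{f\le\varphi(x)\}$ contains $P(x)$. Define

$$T=\{z:\ \|z\|=1,\ \langle z,u-x\rangle\le0\ \text{ for all }u\in Q\}.$$

If $x+V$ misses $Q$, a separating hyperplane gives a $z\in T$ with $Gz=0$. So we may assume $T$ is nonempty. By (13), it suffices to show that $w(g)=\max_{z\in T}\langle g,z\rangle$ has mean at most $\sqrt d+11$.

For $\alpha>0$, let

$$y=x+\alpha g,\qquad D=\frac{\|R(y)\|}\alpha,\qquad Z=\frac{2(\varphi(y)-\varphi(x))}{\alpha^2}.$$

By (3), $f(P(y))-\varphi(x)=\frac{\alpha^2}2(Z-D^2)$. So $P(y)\in Q$ whenever $Z\le D^2$. Since $\alpha g=R(y)+(P(y)-x)$, we obtain

$$Z\le D^2\quad\Longrightarrow\quad w(g)\le D. \tag{14}$$

**Choice of $\alpha$.** By (6), $\mathbb EZ\le d$. Then (4) gives $\mathbb E\|R(y)-R(x)\|^2\le\alpha^2d$, and hence

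$$\big|\,\mathbb ED-\|R(x)\|/\alpha\,\big|\le\sqrt d.$$

The mean $\mathbb ED$ is continuous in $\alpha$. We can therefore choose $\alpha$ so that $\mathbb ED=\nu$, where $\nu=\sqrt d+8$.

**Concentration.** As a function of $g$, $D$ is $1$-Lipschitz, and $\|\nabla_gZ\|=2D$. The Poincaré inequality gives $\operatorname{Var}D\le1$ and $\operatorname{Var}Z\le4(\nu^2+1)$. By Chebyshev's inequality, with probability at least $1/2$ we have both

$$|D-\nu|\le2\qquad\text{and}\qquad Z\le d+4\nu+4.$$

Since $\nu^2-8\nu\ge d$, these imply $Z\le(\nu-2)^2\le D^2$. By (14), $\Pr(w(g)\le\nu+2)\ge1/2$.

Finally, $w$ is $1$-Lipschitz, so its variance is at most $1$. Its mean thus exceeds any median by at most $1$. We conclude that $\mathbb Ew(g)\le\nu+3=\sqrt d+11$. ∎

## 6. Convergence of Sketch-and-Project

**Theorem 12.** Fix $\tau>0$ and $1\le k\le n/2$. Draw subspaces in one of the following ways.

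- **ARLS.** Given $\tilde\ell_i\ge\ell_i^\tau(f)$ with $\sum_i\tilde\ell_i\le k$, use $p_i=\min\{1,10J(\tilde\ell_i+k/n)\}$, where $J=13+\lceil\log_9(2n^5)\rceil$.
- **Gaussian.** Given $d^\tau(f)\le k$, use $b=\lceil(\sqrt{2k}+14)^2\rceil$.

Let $\Delta_t=\mathbb Ef(x_t)-f_\star$. Then the following hold.

1. If $\{f\le f(x_0)\}$ lies within distance $D_0$ of a minimizer, Algorithm 1 reaches $\Delta_t\le\epsilon$ in $O(\tau D_0^2/\epsilon+\log(2+\Delta_0/\epsilon))$ steps.

2. If $f$ is $\mu$-strongly convex, Algorithm 1 satisfies
$$\Delta_t\le\Big(1-\frac{\mu}{2(\mu+\tau)}\Big)^t\Delta_0.$$

3. If $f$ is $\mu$-strongly convex, Algorithm 2 with $\rho=\tau k/n$ and $m=\lceil\frac{2n}k\log\frac{72}{\theta^2}\rceil$ satisfies $\Delta_t\le2(1-\theta/2)^t\Delta_0$. The number of subspace minimizations needed for $\Delta_t\le\epsilon\Delta_0$ is
$$O\bigg(\Big(\frac nk+\sqrt{\frac{n\tau}{k\mu}}\Big)\log\Big(2+\frac{k\tau}{n\mu}\Big)\log\frac2\epsilon\bigg).$$

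### 6.1 When Is Convergence Condition-Number-Free?

**Corollary 13.** Let $k$ be an integer with $1\le k\le n/4$, and suppose one of the following holds.

(i) $f\in C^2$ is $\mu$-strongly convex, and $\bar\kappa_k=\sup_x\frac1{n-k}\sum_{j>k}\lambda_j(\nabla^2f(x))/\mu$ is finite.

(ii) $f$ is as in Proposition 3(d), each $c_j$ is $\mu$-strongly convex, and $\bar\kappa_k=L/\mu$.

(iii) $f$ is as in Proposition 3(c), $c$ is $\mu$-strongly convex, and $\bar\kappa_k=L/\mu$.

With Gaussian sketches of size $O(k)$, Algorithms 1 and 2 reach $\Delta_t\le\epsilon\Delta_0$ in

$$O\Big(\frac nk\,\bar\kappa_k\log\frac2\epsilon\Big)\qquad\text{and}\qquad O\Big(\frac nk\sqrt{\bar\kappa_k}\,\log(2\bar\kappa_k)\log\frac2\epsilon\Big)$$

subspace minimizations, respectively. In case (iii), the same bounds hold for coordinate blocks of expected size $O(k\log n)$.

*Proof.* Take $\tau=n\bar\kappa_k\mu/k$. In case (i), $d^\tau(H)\le k+\sum_{j>k}\lambda_j(H)/\tau\le2k$ for every Hessian $H$. Proposition 3 then gives $d^\tau(f)\le2k$ in all three cases, and $\sum_i\ell_i^\tau(f)\le2k$ in case (iii). Apply Theorem 12 with $2k$ in place of $k$. ∎

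Case (iii) shows that block coordinate descent converges linearly under an arbitrary convex penalty or constraint on $k$ linear forms. Neither the sampling probabilities nor the rate depend on that penalty or constraint.

### 6.2 Proof of Theorem 12

We prove the first two claims here and the third in Appendix A.4. By Theorems 5 and 6, the subspaces are $(\tau,\frac12)$-proximal.

Write $\Delta=f(x)-f_\star$ and allow $\mu=0$. Testing $u=x+s(x_\star-x)$ with $s\in[0,1]$ in the definition of $f_\tau$ gives

$$f(x)-f_\tau(x)\ge s\Delta+\tfrac12\big(\mu s(1-s)-\tau s^2\big)\|x-x_\star\|^2.$$

With $s=\mu/(\mu+\tau)$ the last term vanishes, and (7) gives the second claim.

For the first claim, take $\mu=0$ and $s=\Delta/(\Delta+\tau D_0^2)$. Then $f(x)-f_\tau(x)\ge\Delta^2/(2(\Delta+\tau D_0^2))$. This bound is convex in $\Delta$, so (7) and Jensen's inequality give

$$\Delta_{t+1}\le\Delta_t-\frac{\Delta_t^2}{4(\Delta_t+\tau D_0^2)}.$$

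While $\Delta_t\ge\tau D_0^2$, it contracts by a factor $7/8$ at each step. Afterwards, $1/\Delta_t$ grows by at least $1/(8\tau D_0^2)$ at each step. ∎

The same proof allows inexact steps. If each step achieves a fixed fraction of the decrease available in its subspace, the step counts change by a constant factor.

## 7. Application to Kernel Machines

Let $K\succeq0$ be a kernel matrix, and let $h:\mathbb R^n\to\mathbb R$ be any convex loss with $1$-Lipschitz gradient. Examples include the logistic, Huber and squared hinge losses, none of which is strongly convex. The kernel machine with ridge parameter $\lambda>0$ minimizes

$$\mathcal L(w)=h(Kw)+\tfrac\lambda2w^TKw.$$

We move half of the smoothing in the loss onto the diagonal of the kernel, a classical device for squared-hinge support vector machines (Cristianini and Shawe-Taylor, 2000). With $h^*$ the convex conjugate, set

$$\tilde h=\big(h^*-\tfrac14\|\cdot\|^2\big)^*,\qquad \tilde K=K+\tfrac\lambda2I,\qquad f(w)=\tilde h(\tilde Kw)+\tfrac\lambda2w^T\tilde Kw.$$

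If $h$ is separable, so is $\tilde h$. For the squared and squared hinge losses, $\tilde h=2h$.

**Corollary 14.** Let $\tilde\ell_i\ge\ell_i^\lambda(K)$ and $\sum_i\tilde\ell_i\le k$, where $1\le k\le n$. Run Algorithm 1 on $f$ with $p_i=\min\{1,27J(\tilde\ell_i+k/n)\}$, where $J$ is as in Theorem 12. The expected blocksize is $O(k\log n)$, and

$$\mathbb E\mathcal L(w_t)-\min\mathcal L\le\Big(1-\frac k{6n}\Big)^t\big(f(w_0)-f_\star\big).$$

*Proof.* The conjugate $h^*$ is $1$-strongly convex, so $\tilde h$ is convex with $2$-Lipschitz gradient. Taking conjugates shows that

$$h(u)=\min_e\{\tilde h(u+e)+\|e\|^2\}.$$

The choice $e=\lambda w/2$ gives $\mathcal L(w)\le f(w)$ for all $w$. At the minimizer $w_\star$ of $f$ we have $\nabla\tilde h(\tilde Kw_\star)=-\lambda w_\star$, so this choice of $e$ is optimal there. It follows that $\mathcal L(w_\star)=f_\star$ and $\nabla h(Kw_\star)=-\lambda w_\star$. The latter gives $\nabla\mathcal L(w_\star)=0$. Hence $\mathcal L-\min\mathcal L\le f-f_\star$.

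The function $f$ is $\mu$-strongly convex with $\mu=\lambda^2/2$. Proposition 3(b) applies with

$$M=2\tilde K^2+\lambda\tilde K=(2K+\lambda I)(K+\lambda I).$$

Take $\tau=\lambda^2n/k$. An eigenvalue $s$ of $K$ gives the eigenvalue $s'=(2s+\lambda)(s+\lambda)$ of $M$, and

$$\frac{s'}{s'+\tau}\le\frac{s'-\lambda^2}{s'}+\frac{\lambda^2}\tau\le\frac{3s}{s+\lambda}+\frac kn.$$

Thus $\ell_i^\tau(f)\le3\ell_i^\lambda(K)+k/n$, and Theorem 5 applies with $\delta=1/2$. As in Section 6.2, each step removes in expectation a fraction at least

$$\frac{\mu}{2(\mu+\tau)}=\frac{k}{2(k+2n)}\ge\frac k{6n}$$

of the gap. ∎

Up to the constant, this is the rate that Rathore et al. (2024) prove for the squared loss. Each step involves only the sampled columns of $K$. Starting from $w_0=0$, the method therefore reads an expected $O(n\log n\log\frac1\epsilon)$ columns, whatever the condition number. Each block problem is a convex problem in $|\mathcal B|$ variables that involves all $n$ predictions, so we do not claim the $\tilde O(n^2)$ arithmetic cost of ASkotch.

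## 8. Conclusion

Condition-number-free convergence of sketch-and-project requires only convexity and a bound on the effective dimension or leverage scores at each point. Under that bound, a random subspace step matches a proximal step, however much the Hessian varies.

Two questions remain open. First, a separable kink in every coordinate, as in the lasso, makes all our leverage scores equal to one, so Theorem 5 gives nothing useful there. Second, it would be valuable to have a cheap approximate block solver with guarantees, playing the role of the Nyström approximation in ASkotch.

## Appendix A. Proofs of Results Appearing in the Main Paper

### A.1 Proof of Proposition 3

Upper bounds on $\ell_i^\tau$ and $d^\tau$ pass to pointwise limits of Moreau envelopes. Indeed, finite convex functions that converge pointwise converge locally uniformly, so their distributional second derivatives converge.

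(a) The map $P$ is the inverse of the $C^1$ diffeomorphism $x\mapsto x+\nabla f(x)/\tau$. Hence $DR(y)=H(H+\tau I)^{-1}$ with $H=\nabla^2f(P(y))$.

(b) Symmetric mollifications of $f$ converge to $f$ uniformly and have Hessians between $0$ and $M$. Apply (a) and the operator monotonicity of $H\mapsto H(H+\tau I)^{-1}$.

(c) Replace $h$ by its Moreau envelope $h_\Lambda$. Part (b) applies with $M=LI+\Lambda U^TU$, and

$$M(M+\tau I)^{-1}\preceq U^TU+(L/\tau)I.$$

As $\Lambda\to\infty$, the functions $c+h_\Lambda(U\cdot)$ increase to $f$. Their envelopes converge to $f_\tau$, since minima of increasing closed coercive functions converge to the minimum of the limit.

(d) The functions $\epsilon\log\sum_j\exp(c_j/\epsilon)$ converge uniformly to $f$ as $\epsilon\to0$. Their Hessians have the form

$$\sum_j\pi_j\nabla^2c_j+\epsilon^{-1}\operatorname{Cov}_{j\sim\pi}(\nabla c_j),$$

where $\pi$ is a probability vector. The covariance has rank at most $k$, so at most $k$ eigenvalues exceed $L$. Apply (a).

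(e) The proximal map of $F$ with parameter $\tau-\rho$ is $u\mapsto P(((\tau-\rho)u+\rho y)/\tau)$. The Jacobian of its residual is therefore $\frac\rho\tau I+(1-\frac\rho\tau)DR$. ∎

### A.2 Lower Bounds

*Proof of Proposition 7.* Fix $x_0$, let $H=\nabla^2f(x_0)$, and define

$$q_s(u)=s^{-2}\big(f(x_0+su)-f(x_0)-s\langle\nabla f(x_0),u\rangle\big).$$

By the hypothesis with $z=\nabla f(x_0)$ and rescaling, (7) holds for every $q_s$.

As $s\to0$, $q_s(u)\to\frac12u^THu$ locally uniformly. Also $q_s(u)\ge\frac\mu2\|u\|^2$, where $\mu$ is the strong convexity constant. So the infima over $u+V$ and the Moreau envelopes converge. The decrease at $u$ lies in $[0,q_s(u)]$, so dominated convergence gives (7) for the limiting quadratic.

By Section 4.2, $\mathbb E[\Pi]\succeq(1-\delta)H(H+\tau I)^{-1}$, where $\Pi$ projects onto $H^{1/2}V$. Take traces and then the supremum over $x_0$. ∎

*The logarithm in Theorem 5.* Split $n=km$ coordinates into $k$ groups of size $m$. Let $f(x)=\frac12\|x\|^2-\sum_ix_i$ when all group sums are equal, and $f(x)=+\infty$ otherwise. Take $\tau=m$. Proposition 3(c) gives $\ell_i^\tau(f)\le2/m$, and

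$$f(0)-f_\tau(0)=\frac n{2(m+1)}\ge\frac k4.$$

From $x=0$, a block that misses some group makes no progress. Any other block gains at most $|\mathcal B|/2$. With $p_i=c/m$, the expected decrease is thus at most

$$\frac{ck}2\big(1-(1-c/m)^m\big)^{k-1}.$$

This is $o(k)$ when $c\le\frac12\log k$ and $m\ge k\to\infty$.

### A.3 Proof of Corollary 11

Take $\tau=1$ and write $d=d^\tau(f)$. Let $\omega_1,\dots,\omega_s\in\{\pm1\}^n$ be independent uniformly random rows of the Hadamard matrix. Let $E=\operatorname{diag}(\varepsilon)$ contain independent random signs, and set

$$S=E\Big(\frac1s\sum_l\omega_l\omega_l^T\Big)E=I+ECE.$$

The matrix $C$ has zero diagonal, and each other entry is an average of $s$ independent uniform signs. We have $\mathbb ES=I$ and $\|S-I\|\le n$.

We use decoupling (Foucart and Rauhut, 2013, Theorem 8.11). For a convex function $\psi$, vectors $u_{ij}$ and an independent copy $\varepsilon'$ of $\varepsilon$,

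$$\mathbb E\psi\Big(\sum_{i\ne j}\varepsilon_i\varepsilon_ju_{ij}\Big)\le\mathbb E\psi\Big(4\sum_{i\ne j}\varepsilon_i\varepsilon'_ju_{ij}\Big).$$

Conditioning on $C$ and setting $v=C\operatorname{diag}(\varepsilon')r$, we get $\mathbb E\varphi(y+Sr-r)\le\mathbb E\varphi(y+4Ev)$.

The function $v\mapsto\mathbb E_\varepsilon\varphi(y+4Ev)$ is convex and even in each coordinate. Replacing every $v_i$ by $\|v\|_\infty$ therefore cannot decrease it. Next, realize $\varepsilon=\operatorname{sign}(g)$, so that $\varepsilon=\sqrt{\pi/2}\,\mathbb E[g\mid\varepsilon]$. Jensen's inequality and (6) give

$$\mathbb E\varphi(y+Sr-r)\le\mathbb E\varphi\big(y+\sqrt{8\pi}\,\|v\|_\infty\, g\big)\le\varphi(y)+4\pi d\,\mathbb E\|v\|_\infty^2.$$

Two applications of the sub-Gaussian maximal inequality give

$$\mathbb E\|v\|_\infty^2\le O(\log n)\,\|r\|^2\,\mathbb E\max_{i,j}C_{ij}^2\le O(\log^2n)\,\|r\|^2/s.$$

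So $S$ is $n$-admissible for some $s=O((1+d)\log^2n)$. Its range is spanned by the vectors $E\omega_l$, and Theorem 9 applies. ∎

### A.4 Proof of Theorem 12, Item 3

Drop the index $t$, and write $x^+,v^+$ for the next iterates. Let $F=f+\frac\rho2\|\cdot-y\|^2$ have minimizer $p$, and define

$$\Psi=f(x)-f_\star+\tfrac\mu2\|v-x_\star\|^2.$$

We show that $\mathbb E\Psi^+\le(1-\theta/2)\Psi$, conditionally on $x$ and $v$. Note that $(\mu+\rho)\theta^2=\mu$ and $\rho\theta^2=\mu(1-\theta^2)$.

**Exact step.** Put $u=(1-\theta)x+\theta x_\star$ and $v_p=x+(p-x)/\theta$. Then

$$u-p=\theta(x_\star-v_p),\qquad u-y=\theta\Big(x_\star-\frac{\theta x+v}{1+\theta}\Big).$$

Strong convexity of $F$, strong convexity of $f$, and convexity of the squared norm give, respectively,

$$F(p)+\tfrac\mu2\|v_p-x_\star\|^2\le f(u)+\tfrac\rho2\|u-y\|^2,$$

$$f(u)\le(1-\theta)f(x)+\theta f_\star-\tfrac\mu2\theta(1-\theta)\|x-x_\star\|^2,$$

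$$\tfrac\rho2\|u-y\|^2\le\tfrac\mu2(1-\theta)\big(\theta\|x-x_\star\|^2+\|v-x_\star\|^2\big).$$

Adding these,

$$F(p)-f_\star+\tfrac\mu2\|v_p-x_\star\|^2\le(1-\theta)\Psi. \tag{15}$$

**Inexact step.** Let $\zeta=F(x^+)-F(p)$. Then $f(x^+)\le F(p)+\zeta$, and

$$\tfrac\mu2\|v^+-v_p\|^2=\tfrac{\mu+\rho}2\|x^+-p\|^2\le\zeta.$$

Using $F(p)\ge f_\star$, Young's inequality and (15),

$$\Psi^+\le(1+\tfrac\theta4)(1-\theta)\Psi+(2+\tfrac4\theta)\zeta\le(1-\tfrac{3\theta}4)\Psi+\tfrac6\theta\zeta.$$

**Inner loop.** By Proposition 3(e), $\ell_i^{\tau-\rho}(F)\le\tilde\ell_i+k/n$ in the ARLS case, and $d^{\tau-\rho}(F)\le2k$ in the Gaussian case. So the subspaces are $(\tau-\rho,\frac12)$-proximal for $F$. By Section 6.2, each inner step multiplies the expected gap by at most

$$1-\frac{\mu+\rho}{2(\mu+\tau)}\le1-\frac k{2n}.$$

The initial gap satisfies

$$F(x)-F(p)\le f(x)-f_\star+\tfrac\mu2\|x-v\|^2\le3\Psi,$$

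where we used $\frac\mu2\|x-x_\star\|^2\le f(x)-f_\star$. The choice of $m$ gives $\mathbb E\zeta\le\theta^2\Psi/24$, and hence $\mathbb E\Psi^+\le(1-\theta/2)\Psi$.

Finally, $\Psi_0\le2\Delta_0$. Multiplying the $O(\theta^{-1}\log\frac2\epsilon)$ outer iterations by $m$ gives the stated count. ∎

## References

- H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.
- N. Cristianini and J. Shawe-Taylor. *An Introduction to Support Vector Machines*. Cambridge University Press, 2000.
- M. Dereziński and E. Rebrova. Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. *SIAM J. Math. Data Sci.*, 2024.
- M. Dereziński and A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724, 2025.
- M. Dereziński and J. Yang. Solving dense linear systems faster than via preconditioning. *STOC*, 2024.
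- N. Doikov, S. U. Stich, and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
- S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- R. M. Gower, D. Kovalev, F. Lieder, and P. Richtárik. RSN: Randomized subspace Newton. arXiv:1905.10874, 2019.
- R. M. Gower and P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
- D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
- O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 1992.
- F. Hanzely, N. Doikov, P. Richtárik, and Y. Nesterov. Stochastic subspace cubic Newton method. *ICML*, 2020.
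- J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. *IEEE Trans. Inf. Theory*, 2022.
- B. W. Larsen, S. Fort, N. Becker, and S. Ganguli. How many degrees of freedom do we need to train deep networks: A loss landscape perspective. *ICLR*, 2022.
- H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.
- Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
- M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.
- I. Necoara, Y. Nesterov, and F. Glineur. Random block coordinate descent methods for linearly constrained optimization over networks. *J. Optim. Theory Appl.*, 2017.
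- P. Rathore, Z. Frangella, J. Yang, M. Dereziński, and M. Udell. Have ASkotch: A neat solution for large-scale kernel ridge regression. arXiv:2407.10070, 2024.
- A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. *SIAM J. Optim.*, 2020.
- C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.
- C. Thrampoulidis, E. Abbasi, and B. Hassibi. Precise error analysis of regularized M-estimators in high dimensions. *IEEE Trans. Inf. Theory*, 2018.
- P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *J. Optim. Theory Appl.*, 2001.
- Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.
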